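\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}

\title{A short proof of the no-go theorem for\\ heralded exact one-way key distillation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heralded exact one-way key distillation is the task of producing, by local operations and classical communication from Alice to Bob, a key that is perfect whenever Alice declares success. Singh and Wilde proved that finite-dimensional super two-extendible states yield no key in this setting. Here we give a short, self-contained proof of their theorem that involves no entanglement measure. An eavesdropper who repeats Bob's operations obtains an exact copy of Alice's key, and this copy destroys an off-diagonal block that is non-zero in every private state with at least two key values. The argument applies to any number of copies of the state and to arbitrary finite-dimensional shield systems.
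\end{abstract}

\section{Introduction}

Two distant parties who share a suitable entangled state can turn it into a secret key~\cite{Ekert91}. The states that give a perfect key upon measurement are the private states~\cite{HHHO05,HHHO09}, and a basic problem in quantum cryptography is to decide which noisy states can be converted into them. A natural setting for this problem allows local operations and one-way classical communication (one-way LOCC). If an asymptotically vanishing error is tolerated, then every state with positive coherent information yields key in this setting~\cite{DW05}.

Singh and Wilde~\cite{SW26} studied protocols that may fail, but that must produce a perfect key whenever the sender declares success. They called the optimal expected rate the probabilistic one-way distillable secret key, and they proved that it vanishes for the \emph{super two-extendible} states, among which are erased states and full-rank states. Their proof relies on the resource theory of unextendibility~\cite{KDWW19,KDWW21,WWW24}. It combines three properties of the min-unextendible entanglement from~\cite{WWW24} with a lower bound on that quantity for doubly erased private states. Later work has applied unextendibility to approximate key distillation~\cite{SW25,SHPW25}, but we are not aware of another proof of the no-go theorem.

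In this paper, we prove the theorem directly from the definitions and in its original generality, that is, for finite-dimensional systems, any number of copies, and any private state as the target. The proof compares two marginals of a single positive semidefinite operator. It is given in full in Appendix~\ref{app:main} and needs only elementary linear algebra.

The ideas that we use have clear precedents. An eavesdropper who imitates the receiver is the standard reason why symmetrically extendible states yield no one-way key~\cite[Observation~1]{MCL06}. Duplicating the receiver's operations also underlies the facts that one-way LOCC preserves symmetric extendibility, even with postselection by the sender (see~\cite{NH09} and~\cite[Lemma~1]{ML09}), and that one-way LOCC channels are two-extendible~\cite{KDWW19,KDWW21}. Comparing the input with another state inside its support is familiar from no-go theorems for purification~\cite{Kent98,FL20,Regula22}, and the link between privacy and off-diagonal blocks is due to~\cite{HHHO05,HHHO09}. Our contribution is to combine these ideas into a direct proof of the theorem of~\cite{SW26}.

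\section{Heralded one-way key distillation}

Let us first fix the setting, which is that of~\cite{SW26}. All systems are finite-dimensional. We write $[i]\coloneqq|i\rangle\!\langle i|$, indicate marginals by their system labels, and suppress tensor factors of the identity.

A private state with $k$ key values is a state of $A'\coloneqq A_0A_1$ and $B'\coloneqq B_0B_1$ of the form
\begin{equation}\label{eq:private}
\gamma^k_{A'B'}\coloneqq\frac1k\sum_{i,j=0}^{k-1}|ii\rangle\!\langle jj|_{A_0B_0}\otimes U_i\,\theta_{A_1B_1}U_j^\dagger .
\end{equation}
Here $A_0$ and $B_0$ carry the key, $\theta$ is any state of the shield $A_1B_1$, and each $U_i$ is a unitary on the shield.

In a one-way LOCC channel, Alice applies an instrument and sends its outcome $x$ to Bob, who then applies a channel depending on $x$:
\begin{equation}\label{eq:locc}
\mathcal L^\to_{AB\to X_AA'B'}=\sum_x\mathcal E^x_{A\to X_AA'}\otimes\mathcal D^x_{B\to B'} .
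\end{equation}
Each $\mathcal E^x$ is completely positive, their sum is trace preserving, and each $\mathcal D^x$ is completely positive and trace preserving. Alice's register $X_A$ records success or failure. We say that $\mathcal L^\to$ \emph{distills $\gamma^k$ from $\rho_{AB}$ with probability $p$} if
\begin{equation}\label{eq:distill}
\mathcal L^\to(\rho_{AB})=p\,[1]_{X_A}\otimes\gamma^k_{A'B'}+(1-p)\,[0]_{X_A}\otimes\xi_{A'B'}
\end{equation}
for some state $\xi_{A'B'}$.

\begin{definition}[\cite{SW26}]\label{def:key}
The probabilistic one-way distillable secret key of $\rho_{AB}$ is
\begin{equation}
K_D^\to(\rho_{AB})\coloneqq\liminf_{n\to\infty}\frac1n K_D^{(1),\to}(\rho_{AB}^{\otimes n}),
\end{equation}
where $K_D^{(1),\to}(\rho_{AB})$ is the supremum of $p\log_2k$ over all $p\in[0,1]$, $k\in\mathbb N$, private states $\gamma^k$, and one-way LOCC channels satisfying~\eqref{eq:distill}.
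\end{definition}

In~\cite[Definition~1]{SW26} the failure state $\xi$ is maximally mixed, and in~\cite[Appendix~A]{SW26} it is arbitrary. We allow it to be arbitrary, so that the no-go theorem below covers both versions.

\section{Super two-extendible states}

A state is two-extendible if a third party, Eve, can share with Alice exactly the state that Bob shares with her. Singh and Wilde weakened this equality of states to an inclusion of supports.

\begin{definition}[\cite{SW26}]\label{def:super}
A state $\rho_{AB}$ is super two-extendible if there is a state $\omega_{ABE}$, with $E$ a copy of $B$, such that
\begin{equation}\label{eq:super}
\omega_{AB}=\rho_{AB}\qquad\text{and}\qquad\supp(\omega_{AE})\subseteq\supp(\rho_{AE}).
\end{equation}
Here $\rho_{AE}$ denotes $\rho_{AB}$ with $B$ relabeled as $E$.
\end{definition}

The inclusion has an operational meaning: \emph{a measurement outcome that never occurs for Alice and Bob never occurs for Alice and Eve}.

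\section{Impossibility of probabilistic one-way key distillation}

In an exact protocol, it never happens that Alice declares success while Bob's key differs from hers. If Eve listens to Alice's message and does what Bob does, then by~\eqref{eq:super} the same is true of Eve's key. Upon success Eve thus holds a copy of the key, which leaves Alice and Bob with no coherence between different key values. The state in~\eqref{eq:private} has such coherence when $k\ge2$, and so Alice can never declare success. Writing this argument in formulas proves the following theorem.

\begin{theorem}[{\cite[Theorem~1]{SW26}}]\label{thm:main}
Let $\rho_{AB}$ be a finite-dimensional super two-extendible state, and let $n\ge1$ and $k\ge2$. If a one-way LOCC channel distills a private state $\gamma^k$ from $\rho_{AB}^{\otimes n}$ with probability $p$, then $p=0$. Consequently, $K_D^\to(\rho_{AB})=0$.
\end{theorem}

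\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Taking a trivial shield in~\eqref{eq:private} gives a maximally entangled state. The theorem therefore also rules out heralded exact one-way entanglement distillation from these states, as noted in~\cite{SW26}.

\subsection{Erased private states and full-rank states}

For completeness, we recover the applications given in~\cite{SW26}. Let $|e\rangle$ be an erasure symbol, orthogonal to Bob's original space, and consider the erased private state
\begin{equation}\label{eq:erased}
\widetilde\eta^{q,k}_{AB}\coloneqq q\,\gamma^k_{AB}+(1-q)\,\gamma^k_A\otimes[e]_B .
\end{equation}

\begin{corollary}[\cite{SW26}]\label{cor:examples}
If $\rho_{AB}$ has full rank, or is an erased private state with $q\in[0,1)$, then $K_D^\to(\rho_{AB})=0$.
\end{corollary}

\begin{proof}
See Appendix~\ref{app:examples}.
\end{proof}

This example also shows why it matters that the flag belongs to Alice. If Bob could declare success, he would test for the erasure symbol and obtain $\gamma^k$ with probability $q$. In the proof, this restriction enters through the trace preservation of Bob's maps $\mathcal D^x$.

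\subsection{Direct versus resource-theoretic proof}

The proof in~\cite{SW26} imports from~\cite{WWW24} the monotonicity of the min-unextendible entanglement, its additivity, and its lower bound on private states. It then converts the output of the protocol into a doubly erased private state, bounds the measure on that state through an analysis of its extensions~\cite[Lemmas~1--3]{SW26}, and shows that the measure vanishes on super two-extendible states~\cite[Proposition~1]{SW26}.

The direct proof uses none of these results. It follows a single extension through the protocol, so that nothing is optimized. It keeps only the unnormalized successful branch, so that the failure branch needs no analysis. Finally, it reads the two properties of private states that it needs directly from~\eqref{eq:private}: the keys agree, and an off-diagonal block is non-zero. In particular, it does not invoke the equivalence between private states and tripartite secret keys~\cite{HHHO05,HHHO09}, or a privacy-test bound for extendible states~\cite{SHPW25}.

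The method of~\cite{SW26} applies equally to the larger class of two-extendible channels. So does the direct proof, as we explain in Remark~\ref{rem:ext}.

\section{Conclusion}

We gave an elementary proof of Singh and Wilde's theorem that finite-dimensional super two-extendible states have no probabilistic one-way distillable secret key. The proof shows where exactness is used: an inclusion of supports transfers events of probability zero from Bob to Eve. An event of small probability for Bob can be likely for Eve, because the constant $c$ in~\eqref{eq:domination} can grow exponentially with the number of copies. This leaves room for the gap between exact and approximate distillation exhibited in~\cite{SW26}.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The statement to be proved is the following.

\emph{If $\rho_{AB}$ is super two-extendible and a one-way LOCC channel distills $\gamma^k$, with $k\ge2$, from $\rho_{AB}^{\otimes n}$ with probability $p$, then $p=0$. Consequently, $K_D^\to(\rho_{AB})=0$.}

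\medskip

Let $\omega_{ABE}$ be as in~\eqref{eq:super}. The state $\omega_{AE}^{\otimes n}$ is supported within the support of $\rho_{AE}^{\otimes n}$, and so
\begin{equation}\label{eq:domination}
\omega_{AE}^{\otimes n}\le c\,\rho_{AE}^{\otimes n},
\end{equation}
where $1/c$ is the smallest non-zero eigenvalue of $\rho^{\otimes n}$.

Write the channel as in~\eqref{eq:locc}. Let Eve apply Bob's map to her own systems, with output $E'=E_0E_1$, and keep the successful branch:
\begin{equation}\label{eq:tau}
\tau_{A'B'E'}\coloneqq\langle1|_{X_A}\sum_x\left(\mathcal E^x\otimes\mathcal D^x\otimes\mathcal D^x\right)\!\left(\omega_{ABE}^{\otimes n}\right)|1\rangle_{X_A}\ \ge\ 0 .
\end{equation}
Because each $\mathcal D^x$ preserves the trace, \eqref{eq:distill} and~\eqref{eq:domination} give
\begin{align}
\tau_{A'B'}&=\langle1|_{X_A}\,\mathcal L^\to\!\left(\rho_{AB}^{\otimes n}\right)|1\rangle_{X_A}=p\,\gamma^k_{A'B'},\label{eq:bob}\\
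\tau_{A'E'}&=\langle1|_{X_A}\,\mathcal L^\to\!\left(\omega_{AE}^{\otimes n}\right)|1\rangle_{X_A}\le c\,p\,\gamma^k_{A'E'} .\label{eq:eve}
\end{align}

Let $P\coloneqq\sum_i[i]_{A_0}\otimes[i]_{E_0}$ project onto the subspace where Alice's and Eve's keys agree. By~\eqref{eq:private} we have $(I-P)\gamma^k_{A'E'}=0$, so~\eqref{eq:eve} implies $\|(I-P)\sqrt\tau\|_2^2=\Tr[(I-P)\tau]=0$. Hence $\tau=P\tau P$; that is,
\begin{equation}\label{eq:copy}
\tau_{A'B'E'}=\sum_{i,j}|i\rangle\!\langle j|_{A_0}\otimes|i\rangle\!\langle j|_{E_0}\otimes T^{ij}_{A_1B'E_1}
\end{equation}
for some operators $T^{ij}$. Tracing out $E'$ removes every term with $i\ne j$. Together with~\eqref{eq:bob} and~\eqref{eq:private}, this gives
\begin{equation}\label{eq:block}
0=\langle0|_{A_0}\,\tau_{A'B'}\,|1\rangle_{A_0}=\frac pk\,|0\rangle\!\langle1|_{B_0}\otimes U_0\,\theta_{A_1B_1}U_1^\dagger .
\end{equation}
Since $\theta\ne0$ and $U_0,U_1$ are unitary, it follows that $p=0$.

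Thus $p\log_2k=0$ for every protocol, the case $k=1$ being trivial. Therefore $K_D^{(1),\to}(\rho_{AB}^{\otimes n})=0$ for every $n$, and $K_D^\to(\rho_{AB})=0$. \qed

\begin{remark}\label{rem:ext}
The form~\eqref{eq:locc} served only to provide a tripartite channel that reduces to $\mathcal L^\to$ on Alice and Bob when $E'$ is discarded, and to $\mathcal L^\to$ on Alice and Eve when $B'$ is discarded. A two-extendible channel~\cite{KDWW19,KDWW21} has such an extension by definition. Using that extension in~\eqref{eq:tau} proves Theorem~\ref{thm:main} for two-extendible channels, with the flag still held by Alice.
\end{remark}

\section{Proof of Corollary~\ref{cor:examples}}\label{app:examples}

The statement to be proved is the following.

\emph{If $\rho_{AB}$ has full rank, or is an erased private state with $q\in[0,1)$, then $K_D^\to(\rho_{AB})=0$.}

\medskip

By Theorem~\ref{thm:main}, it suffices to exhibit an extension satisfying~\eqref{eq:super}, for which we follow~\cite{SW26}. If $\rho_{AB}$ has full rank, the inclusion of supports is automatic, and we can take $\rho_{AB}\otimes I_E/d_E$, where $d_E$ is the dimension of $E$. For an erased private state with $q\in(0,1)$, take
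\begin{equation}
\omega_{ABE}=q\,\gamma^k_{AB}\otimes[e]_E+(1-q)\,\gamma^k_{AE}\otimes[e]_B .
\end{equation}
Its marginals are $\widetilde\eta^{q,k}_{AB}$ and $\widetilde\eta^{1-q,k}_{AE}$. These are mixtures of the same two states with strictly positive weights, so their supports coincide. For $q=0$, take $\gamma^k_A\otimes[e]_B\otimes[e]_E$. \qed

\end{document}
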